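# ON THE EQUIVALENCE OF DENSITY, CONNECTEDNESS AND STABILITY OF PROPER EFFICIENT FRONTIERS OF WEAKLY COMPACT CONVEX SETS IN FRÉCHET SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex cone with a base in a real Fréchet space. The following properties of $C$, each required of all weakly compact convex sets and understood in the original topology of the space, are shown to be equivalent: the positive proper efficient points are dense in the efficient points; their closure is connected; they vary lower semicontinuously in convex one-parameter families. These properties imply that the efficient set of every weakly compact convex set is connected. The converse of this last implication is proved when $C$ has an interior point or the space is a reflexive Banach space. As an application, the Arrow-Barankin-Blackwell theorem fails for the cone of positive compact operators on $\ell^2$.

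**Keywords** Positive proper efficient point, Density, Connectedness, Stability, Weakly compact convex set.

**2020 MR Subject Classification** 52A07, 90C29, 46A40.

Arrow, Barankin and Blackwell [1] showed that every efficient point of a compact convex subset of $R^n$ is a limit of points minimizing strictly positive functionals. For a weakly compact convex set the same holds in the weak topology, provided the closed ordering cone has a base [5]. Approximation in the original topology is more delicate. Jahn [2] and Petschke [3] obtained it in normed spaces for cones with a bounded base, and Fu [4] carried their theorem over to locally convex spaces. Other sufficient conditions were given by Gong [6]. Some condition is needed: Daniilidis, De Bernardi and Miglierina [7] found a counterexample for the natural cone of $\ell^2$, in which the exceptional efficient point is also isolated.

Two other classical questions about efficient sets concern their connectedness [8, 9, 10] and their stability under perturbation [11, 12]. The usual proof of connectedness combines density with the upper semicontinuity of the set of minimizers of a functional. It works in a topology in which the set is compact, so for weakly compact sets it gives only weak connectedness.

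This paper proves that, for positive proper efficient points, the three questions are one. For any closed convex cone with a base in a Fréchet space, density holds for all weakly compact convex sets if and only if the closure of the set of positive proper efficient points is always connected, and if and only if that set is always stable (Theorem 2). The cone need not be normal and its base need not be bounded. Thus every density theorem valid for all such sets is also a connectedness theorem and a stability theorem, and every failure of density gives rise to a set with an isolated efficient point. For the efficient set itself, connectedness and stability are again equivalent (Theorem 1). They follow from density, and they imply it for a class of cones containing the solid ones (Theorem 3). Stability is the easiest of the properties to test, and we use it to decide the case of compact operators (Theorem 4).

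We begin with notation.

Throughout, $X$ is a real Fréchet space whose topology is given by seminorms $q_1\le q_2\le\cdots$. Topological terms refer to this topology unless another is named. The cone $C\subset X$ is closed and convex, $x\le y$ means $y-x\in C$, and

$$C^*=\{f\in X^*: f\ge0 \text{ on } C\},\qquad C^{\#}=\{f\in X^*: f>0 \text{ on } C\setminus\{0\}\}.$$

We assume that $C$ has a base, that is, $C^\#\neq\emptyset$, and we fix $\psi\in C^\#$. Let $\mathcal W$ be the family of nonempty weakly compact convex subsets of $X$. For $A\in\mathcal W$, the sets of efficient points and of positive proper efficient points are

$$E(A)=\{x\in A: A\cap(x-C)=\{x\}\},$$
$$PS(A)=\{x\in A: f(x)=\min f(A)\text{ for some }f\in C^\#\}.$$

Clearly $\emptyset\ne PS(A)\subset E(A)$. We call $\mathrm{cl}\,PS(A)$ the proper efficient frontier. If $C=\{0\}$, both sets equal $A$ and all our statements are trivial, so we suppose $C\ne\{0\}$.

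A *chain* is a decreasing sequence $(K_n)$ in $\mathcal W$ with $\bigcap K_n=\{0\}$. By compactness, every weak neighbourhood of zero contains some $K_n$. A *convex family* is a weakly compact convex set $G\subset[0,1]\times X$ whose sections $G_s=\{u:(s,u)\in G\}$, $0\le s\le1$, are all nonempty.

Let $\Sigma$ stand for either $E$ or $PS$. We consider the following properties of $C$.

- $(S_\Sigma)$ For every chain $(K_n)$ there are $u_n\in\Sigma(K_n)$ with $u_n\to0$.
- $(D_\Sigma)$ For every decreasing sequence $(A_n)$ in $\mathcal W$, each point of $\Sigma(\bigcap A_n)$ is a limit of points $x_n\in\Sigma(A_n)$.
- $(L_\Sigma)$ For every convex family $G$, the map $s\mapsto\Sigma(G_s)$ is lower semicontinuous: if $s_n\to s$, each point of $\Sigma(G_s)$ is a limit of points $x_n\in\Sigma(G_{s_n})$.
- $(I_\Sigma)$ For every $A\in\mathcal W$, the set $\Sigma(A)$ is a singleton or has no isolated point.

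Put

$$p_n(x)=\inf\{q_n(x+c):c\in C\}.$$

These functions are sublinear and increasing, $p_n\le p_{n+1}$, and $p_n\le q_n$. Moreover, $x\le0$ if and only if $p_n(x)=0$ for all $n$. The sets $\{y:p_n(y-x)<\eta\}$, $\eta>0$, form a neighbourhood base at $x$ for a first countable, non-Hausdorff topology $\tau$, which is coarser than that of $X$.

**Lemma 1.** *Let $A\in\mathcal W$.*

(i) *$E(A)$ is a $G_\delta$ subset of $A$ in the weak topology.*

(ii) *If $x\in E(A)$ and $x_k\in A$ tend to $x$ in $\tau$, then $x_k\to x$ weakly.*

(iii) *Let $h:X\to R$ be continuous, convex and increasing, and let $L=\{a\in A:h(a)\le0\}$ be nonempty. Then $E(L)=E(A)\cap L$. If $h<0$ somewhere on $A$, then $PS(L)\subset PS(A)$.*

**Proof.** (i) $A\setminus E(A)$ is the union of the first projections of the weakly compact sets $\{(a,b)\in A\times A:b\le a,\ \psi(a-b)\ge1/k\}$.

(ii) Each $p_n$ is weakly lower semicontinuous. Hence every weak cluster point $z$ of $(x_k)$ satisfies $z\le x$, and so $z=x$.

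(iii) A point of $A$ lying below a point of $L$ belongs to $L$, which gives the first assertion. For the second, let $x$ minimize $f\in C^\#$ on $L$. By the Lagrange multiplier rule under Slater's condition, $x$ minimizes $f+\lambda h$ on $A$ for some $\lambda\ge0$. Therefore it minimizes $f+g$ on $A$ for some subgradient $g\in X^*$ of $\lambda h$ at $x$. As $h$ is increasing, $g\in C^*$, and so $f+g\in C^\#$.

**Lemma 2.** *Every countable subset of $A\in\mathcal W$ lies in a separable set $A'\in\mathcal W$ such that $A'\subset A$ and $E(A')=E(A)\cap A'$.*

**Proof.** For $d\in A$ and $n\ge1$, let $b(d,n)$ minimize $\psi$ on $\{a\in A:p_n(a-d)\le1/n\}$. Enlarge the given set to a nonempty countable set $D\subset A$ which is closed under rational convex combinations and under all the maps $b(\cdot,n)$. Put $A'=\mathrm{cl}\,D$.

Let $x\in E(A')$ and let $a\in A$, $a\le x$. Choose $d_n\in D$ with $q_n(x-d_n)\le1/n$, and put $b_n=b(d_n,n)$. Since $p_n(a-d_n)\le1/n$, we have $\psi(b_n)\le\psi(a)$. Also $p_n(b_n-x)\le2/n$, so $b_n\to x$ weakly by Lemma 1(ii) applied to $A'$. Hence $\psi(x)\le\psi(a)$ and $a=x$. Thus $x\in E(A)$. The other inclusion is obvious.

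The next proof borrows the sum-of-squares device of locally uniformly convex renorming (see [13, Chapter II]).

**Lemma 3.** *If $A\in\mathcal W$ is separable, then $E(A)$ is $\tau$-connected.*

**Proof.** Let $D$ be a countable dense subset of $A$. Enumerate the functions $p_n(\cdot-d)$, $n\ge1$, $d\in D$, as $h_1,h_2,\dots$. Choose $\varepsilon_i>0$ so that

$$U=\psi+\sum_i\varepsilon_ih_i^2$$

converges uniformly on $A$. Fix $e\in E(A)$, $m\ge1$ and $M\ge0$. The function $V=U+Mp_m(\cdot-e)$ is continuous, convex and strictly increasing on $A$. It therefore attains its minimum at a point $x\in E(A)$.

If $(x_k)$ is any minimizing sequence for $V$, then for every $i$,

$$\frac{\varepsilon_i}{4}\big(h_i(x_k)-h_i(x)\big)^2\le\frac{V(x_k)+V(x)}2-V\Big(\frac{x_k+x}2\Big)\to0 .$$

Hence, for every $n$ and $d\in D$,

$$\limsup_kp_n(x_k-x)\le p_n(x-d)+q_n(d-x)\le2q_n(x-d).$$

So $x_k\to x$ in $\tau$. In particular the minimizer is unique; denote it by $x(e,m,M)$.

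If $M_k\to M$, the points $x(e,m,M_k)$ form a minimizing sequence for $V$. Thus $M\mapsto x(e,m,M)$ is a $\tau$-continuous curve in $E(A)$. All these curves start at the minimizer of $U$, so their union is $\tau$-connected. The union is $\tau$-dense in $E(A)$, because

$$Mp_m\big(x(e,m,M)-e\big)\le U(e)-\min U(A).$$

The lemma follows.

Property $(S_\Sigma)$ extends to sequences which decrease only up to a summable error.

**Lemma 4.** *Assume $(S_\Sigma)$. Let $W,L_n\in\mathcal W$, $L_n\subset W$, $y_n\in W$, $0\le t_n<1$ and $\sum t_n<\infty$. Suppose that*

$$(1-t_n)L_{n+1}+t_ny_n\subset L_n\quad\text{for all }n. \tag{1}$$

*Let $L$ be the set of weak cluster points of sequences $u_n\in L_n$. Then $L\in\mathcal W$, and every $x\in E(L)$ is a limit of points $x_n\in\Sigma(L_n)$.*

**Proof.** Put $\pi_n=\prod_{j<n}(1-t_j)$ and $b_n=\sum_{j<n}\pi_jt_jy_j$. Then $\pi_n\to\pi>0$ and $b_n\to b$ for some $b\in X$. By (1), the sets $A_n=\pi_nL_n+b_n$ decrease. Their intersection is the set of weak cluster points of sequences $a_n\in A_n$, that is, $\pi L+b$.

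The point $z=\pi x+b$ is efficient in this intersection, so the sets

$$K_n=\{a\in A_n:p_n(a-z)\le1/n\}-z$$

form a chain. By $(S_\Sigma)$ and Lemma 1(iii), there are $z_n\in\Sigma(A_n)$ with $z_n\to z$. Take $x_n=(z_n-b_n)/\pi_n$.

We next examine what happens when $(S_\Sigma)$ fails. The following weak form of normality will be needed.

$(N)$ If $z_k\to0$ weakly, and both $z_k\to0$ and $-z_k\to0$ in $\tau$, then $z_k\to0$.

**Lemma 5.** *If $(N)$ fails or $(S_\Sigma)$ fails, there are a chain $(K_n)$ and a continuous seminorm $q$ such that*

$$q(\lambda u+(1-\lambda)v)\ge1\quad\text{for }u\in\Sigma(K_n),\ v\in\Sigma(K_m),\ n<m,\ 0\le\lambda\le1. \tag{2}$$

*In particular, $(S_\Sigma)$ implies $(N)$.*

**Proof.** Suppose first that $(z_k)$ violates $(N)$. Since $-z_k\to0$ in $\tau$, we may add a null sequence and assume $z_k\in C$. Since $z_k\to0$ in $\tau$, there are $v_k\to0$ with $0\le z_k\le v_k$. Pass to a subsequence for which $q_k(v_k)\le8^{-k}$ and $q(z_k)\ge2$, where $q$ is a fixed continuous seminorm. Then $y=\sum4^kv_k\in C$ and $z_k\le4^{-k}y$. Consequently the weakly null sequence

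$$a_k=-z_k-2^{-k}y$$

is increasing. After dropping finitely many terms, $1\le q(a_k)\le R$ for some $R$.

Choose $f_k\in X^*$ with $|f_k|\le q$ and $f_k(a_k)\ge1$, and put $\varepsilon=1/(4+4R)$. Passing to a subsequence again, assume $|f_k(a_l)|\le\varepsilon$ for $k<l$. Then

$$q(\lambda a_k+(1-\lambda)a_l)\ge\max\{\lambda-\varepsilon,\ 1-\lambda(1+R)\}\ge\varepsilon .$$

Let $K_n$ be the closed convex hull of $\{a_k:k\ge n\}$. These sets are weakly compact by Krein's theorem, and they form a chain. The least element of $K_n$ is $a_n$, so $\Sigma(K_n)=\{a_n\}$. Thus (2) holds for $q/\varepsilon$.

Now suppose that $(N)$ holds and $(S_\Sigma)$ fails. Passing to a subsequence, we obtain a chain for which all the sets $\Sigma(K_n)$ miss a fixed neighbourhood of zero. By Lemma 1(iii), this remains true when $K_n$ is replaced by $K_n\cap\{p_n\le1/n\}$; we make this replacement.

If no tail of this chain satisfies (2) for any $q$, there are $k\le n_k<m_k$, $u_k\in\Sigma(K_{n_k})$, $v_k\in\Sigma(K_{m_k})$ and $\lambda_k\in[0,1]$ such that

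$$r_k=\lambda_ku_k+(1-\lambda_k)v_k\to0 .$$

Both $(u_k)$ and $(v_k)$ tend to zero weakly and in $\tau$. Passing to a subsequence and exchanging their roles if necessary, assume $\lambda_k\ge1/2$. Then $p_n(-u_k)\le2p_n(v_k)+2q_n(r_k)\to0$ for every $n$. By $(N)$, $u_k\to0$, a contradiction.

The following construction turns such a chain into a convex family. It uses weighted sums of the sets $K_n$, because efficiency of a sum forces efficiency of each summand.

**Lemma 6.** *Let the chain $(K_n)$ and the seminorm $q$ satisfy (2). Let $\varphi$ be a linear functional on the span of $K_1$ whose restriction to $K_1$ is weakly continuous. Then there are a convex family $G\subset[0,1]\times K_1$ and $\sigma>0$ such that*

(i) *$G_0=\{0\}$, and $0\in G_s$ for all $s$;*

(ii) *$\varphi\ge-s/2$ on $G_s$;*

(iii) *$q\ge1/2$ on $\Sigma(G_s)$ for $0<s\le\sigma$.*

**Proof.** Let $s_j=2^{-j(j-1)}$. Since $\min\varphi(K_j)\to0$ and (2) passes to subsequences, we may assume

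$$\min\varphi(K_j)\ge-2^{-j-1}s_j. \tag{3}$$

Put $\theta_0=0$, $\theta_j(s)=\min\{1,s/s_j\}$ and $\lambda_j=\theta_j-\theta_{j-1}$. For $s>0$ the numbers $\lambda_j(s)$ are nonnegative, only finitely many are nonzero, and their sum is 1. Define

$$G_0=\{0\},\qquad G_s=\sum_j\lambda_j(s)K_j\quad(0<s\le1).$$

These sets belong to $\mathcal W$, lie in $K_1$ and satisfy (i). Assertion (ii) follows from (3) and $\lambda_j(s)\le s/s_j$.

For $f\in X^*$, the numbers $m_j=\min f(K_j)$ increase to zero. Summation by parts gives

$$\min f(G_s)=\sum_j\theta_j(s)(m_j-m_{j+1}),\qquad0\le s\le1 .$$

The $\theta_j$ are concave and continuous, and the coefficients are nonpositive and summable. So this is a continuous convex function of $s$. It follows that

$$G=\{(s,u):u\in G_s\}=\{(s,u):f(u)\ge\min f(G_s)\text{ for all }f\in X^*\}$$

is closed and convex. Hence it is a convex family.

Finally, let $u=\sum\lambda_j(s)u_j\in\Sigma(G_s)$ with $u_j\in K_j$. Then $u_j\in\Sigma(K_j)$ whenever $\lambda_j(s)>0$. If $s_{n+1}\le s\le s_n$ and $n\ge2$, the indices other than $n$ and $n+1$ have total weight $\theta_{n-1}(s)\le4^{1-n}$. By (2),

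$$q(u)\ge1-4^{1-n}\big(1+\sup q(K_1)\big),$$

which proves (iii).

**Lemma 7.** *The properties $(S_\Sigma)$, $(D_\Sigma)$ and $(L_\Sigma)$ are equivalent, and they follow from $(I_\Sigma)$.*

**Proof.** $(S_\Sigma)$ is a special case of $(D_\Sigma)$, and it implies $(D_\Sigma)$ by Lemma 4 with $t_n=0$.

Assume $(S_\Sigma)$, let $G$ be a convex family, and let $s_n\to s$. By the usual subsequence argument it suffices to treat a strictly monotone sequence in $(0,1)$. Let $r\in\{0,1\}$ be on the same side of $s$ as the $s_n$, and take $y\in G_r$. Then (1) holds with

$$L_n=G_{s_n},\qquad y_n=y,\qquad t_n=\frac{s_n-s_{n+1}}{r-s_{n+1}},$$

and $\sum t_n<\infty$. The set $L$ of Lemma 4 lies in $G_s$ because $G$ is weakly closed. It contains each $a\in G_s$, as one sees from the segment joining $(s,a)$ to $(r,y)$. So Lemma 4 gives $(L_\Sigma)$.

Now suppose that $(S_\Sigma)$ fails; then $X$ is infinite-dimensional. Take $G$ from Lemmas 5 and 6 with $\varphi=\psi$. By (i) and (iii) of Lemma 6, $(L_\Sigma)$ fails at $s=0$.

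The closed cone $C$ contains no line, so there is $y\notin C$ with $\psi(y)=1$. Let

$$A=\{u+sy:(s,u)\in G\}\in\mathcal W .$$

Since $\psi(u+sy)\ge s/2$, we have $0\in PS(A)$. Suppose that nonzero points $u_k+s_ky\in\Sigma(A)$ tend to zero. Then $s_k>0$, $s_k\to0$, $u_k\to0$ and $u_k\in\Sigma(G_{s_k})$, contrary to Lemma 6(iii). So $0$ is isolated in $\Sigma(A)$.

On the other hand, $y\in A$ and $f(y)<0$ for some $f\in C^*$. For small $\varepsilon>0$, the functional $f+\varepsilon\psi\in C^\#$ has a negative minimum on $A$. Hence $\Sigma(A)\neq\{0\}$, and $(I_\Sigma)$ fails.

We can now pass from stability to connectedness.

**Theorem 1.** *Let $X$ be a Fréchet space and $C\subset X$ a closed convex cone with a base. Then each of $(S_E)$, $(D_E)$, $(L_E)$ and $(I_E)$ holds if and only if $E(A)$ is connected for every $A\in\mathcal W$.*

**Proof.** Connectedness implies $(I_E)$. By Lemma 7, it remains to derive connectedness from $(S_E)$. Note that $(N)$ then holds, by Lemma 5.

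Suppose that $E(A)=E_1\cup E_2$, where $E_1$ and $E_2$ are disjoint, nonempty and relatively closed. By Lemma 2 we may assume that $A$ is separable. Put

$$F_0=E(A)\cap\mathrm{cl}_\tau E_1\cap\mathrm{cl}_\tau E_2,\qquad F=E(A)\cap\mathrm{cl}_wF_0 ,$$

where $\mathrm{cl}_w$ denotes weak closure. By Lemma 3, $F_0\ne\emptyset$. By Lemma 1(i), $F$ with the weak topology is a $G_\delta$ subset of a compact Hausdorff space, hence a Baire space.

We use the standard Baire argument for points of continuity. For each $n$, countably many closed $q_n$-balls of radius $1/n$ cover $F$, and these balls are weakly closed. So the relatively weakly open subsets of $F$ of $q_n$-diameter at most $2/n$ have a weakly dense union. Take a point $x$ belonging to all these unions. The identity map from $(F,\text{weak})$ to $X$ is continuous at $x$. Since $F_0$ is weakly dense in $F$ and closed in $E(A)$, we have $x\in F_0$.

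Translating and renumbering, assume $x=0\in E_1$. There are $y_k\in E_2$ tending to $0$ in $\tau$. They tend to $0$ weakly by Lemma 1(ii), but not in $X$, since $E_2$ is relatively closed. By $(N)$, after passing to a subsequence, there are $m$ and $\gamma>0$ such that

$$p_m(-y_k)\ge\gamma\quad\text{for all }k. \tag{4}$$

Fix $t\in(0,1)$. By Lemma 1(ii) and the choice of $x$, there are $n\ge m$ and $0<\eta<t\gamma/2$ such that

$$a\in F,\ p_n(a)\le2\eta\quad\Longrightarrow\quad q_m(a)<t\gamma/2. \tag{5}$$

This remains true for larger $n$ and smaller $\eta$. Choose a term $y$ of $(y_k)$ with $p_n(y)\le\eta$. We claim that

$$L=\{a\in A:p_n(a-ty)\le\eta\}\quad\text{satisfies}\quad E(L)\subset E_2. \tag{6}$$

Note that $ty\in L$. Consider the larger set

$$L'=\{a\in A:\min_{t\le s\le1}p_n(a-sy)\le\eta\}.$$

The minimum is a continuous convex increasing function of $a$, so $L'\in\mathcal W$ and $E(L')=E(A)\cap L'$. If $a\in L'$ and $s$ realizes the minimum, then $p_n(a)\le2\eta$. Also, by (4),

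$$t\gamma\le p_m(-sy)\le p_m(a-sy)+p_m(-a)\le\eta+q_m(a).$$

By (5), $a\notin F$. Thus $\mathrm{cl}_\tau E_1$ and $\mathrm{cl}_\tau E_2$ cut $E(L')$ into two disjoint relatively $\tau$-closed sets. But $E(L')$ is $\tau$-connected by Lemma 3, and it contains $y\in E_2$. Hence $E(L')\subset E_2$. As $E(L)=E(A)\cap L\subset E(L')$, this proves (6).

Apply the construction with $t_j=2^{-j}$, choosing $n_{j+1}>n_j$ and $2\eta_{j+1}\le\eta_j$. Denote the resulting points and sets by $y'_j$ and $L_j$. On $L_j$ we have $p_{n_j}\le2\eta_j$. Therefore $p_{n_j}\le\eta_j$ on $L_{j+1}$, which gives

$$(1-t_j)L_{j+1}+t_jy'_j\subset L_j .$$

Moreover, every sequence $u_j\in L_j$ tends to $0$ in $\tau$, hence weakly. Lemma 4 now yields points of $E(L_j)\subset E_2$ converging to $0\in E_1$. This contradiction completes the proof.

The main result is the following.

**Theorem 2.** *Let $X$ be a Fréchet space and $C\subset X$ a closed convex cone with a base. The following statements are equivalent.*

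(a) *$E(A)\subset\mathrm{cl}\,PS(A)$ for every $A\in\mathcal W$.*

(b) *$\mathrm{cl}\,PS(A)$ is connected for every $A\in\mathcal W$.*

(c) *For every $A\in\mathcal W$, the set $PS(A)$ is a singleton or has no isolated point.*

(d) *One, and hence each, of the stability properties $(S_{PS})$, $(D_{PS})$, $(L_{PS})$ holds.*

*When they hold, $E(A)$ is connected for every $A\in\mathcal W$.*

**Proof.** Assume (d). Lemma 4 with $L_n=A$ and $t_n=0$ gives (a). Since $PS\subset E$, property $(S_E)$ holds, so $E(A)$ is connected by Theorem 1. Hence $\mathrm{cl}\,PS(A)=\mathrm{cl}\,E(A)$ is connected, which is (b). Clearly (b) implies (c), and (c) implies (d) by Lemma 7.

It remains to show that (a) fails when $(S_{PS})$ fails. Take $(K_n)$ and $q$ from Lemma 5 with $\Sigma=PS$. We need a support functional of the cone at a nonzero point, and we find one in an auxiliary Banach space.

Fix $c\in C\setminus\{0\}$ and put

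$$M_n=n\big(1+\sup q_n(K_1\cup\{c\})\big),\qquad\|x\|=\sup_n\frac{q_n(x)}{M_n},\qquad Y=\{x\in X:\|x\|<\infty\}.$$

Then $Y$ is a Banach space, continuously embedded in $X$ and containing $K_1\cup\{c\}$. It is infinite-dimensional, since $K_1$ contains a weakly null sequence which is not null. As $q_n/M_n\le2/n$ on $K_1-K_1$, the topologies of $X$ and $Y$ agree on $K_1$.

The closed cone $C\cap Y$ contains $c$ but not $-c$, so it has a nonzero boundary point in $Y$. By the Bishop-Phelps theorem [14], the support points of a closed convex subset of a real Banach space are dense in its boundary. Hence there are $c_0\in C\cap Y$ with $c_0\ne0$, $\varphi\in Y^*$ and $y\in Y$ such that

$$\varphi\ge0\ \text{ on }C\cap Y,\qquad\varphi(c_0)=0,\qquad\varphi(y)=1 .$$

The sets $K_1\cap\{\varphi\le\alpha\}$ and $K_1\cap\{\varphi\ge\alpha\}$ are closed and convex in $X$. Thus $\varphi$ is weakly continuous on $K_1$, and Lemma 6 provides a family $G$. Let

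$$A=\{u+sy-tc_0:(s,u)\in G,\ 0\le t\le\sqrt s\}.$$

Then $A\in\mathcal W$, $A\subset Y$, and

$$\varphi(u+sy-tc_0)\ge s/2. \tag{7}$$

By (7), $A\cap(-C)=\{0\}$, so $0\in E(A)$. For every $f\in C^\#$, the point $sy-\sqrt s\,c_0\in A$ has negative $f$-value when $s>0$ is small. So $0\notin PS(A)$.

Suppose that points $u_k+s_ky-t_kc_0\in PS(A)$ tend to zero. Then $s_k>0$ and $u_k\in PS(G_{s_k})$. Every weak cluster point $(s,u,t)$ of $(s_k,u_k,t_k)$ satisfies $u+sy-tc_0=0$, and so $s=0$ by (7). Therefore $s_k\to0$, $t_k\to0$ and $u_k\to0$, contrary to Lemma 6(iii). Hence $0\notin\mathrm{cl}\,PS(A)$, and (a) fails.

For many cones the last implication of Theorem 2 can be reversed.

**Theorem 3.** *In the setting of Theorem 2, suppose that $C+W$ has an interior point for some $W\in\mathcal W$. This is the case if $C$ has an interior point, or if $X$ is a reflexive Banach space. Then (a) holds if and only if $E(A)$ is connected for every $A\in\mathcal W$.*

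**Proof.** By Theorems 1 and 2, we need only show that $(S_E)$ implies $(S_{PS})$. After translating, enlarging and scaling $W$, we may assume that $0\in W$, that $|\psi|\le1/2$ on $W$, and that $V=\mathrm{int}(C+W)$ contains $0$. Then $C\subset V$, so

$$D_n=\{d\in X:\psi(d)>0,\ nd/\psi(d)\in V\}$$

is an open convex cone containing $C\setminus\{0\}$. These cones play the role of the expansion cones of [4].

Let $(K_n)$ be a chain; we may assume $|\psi|\le1$ on $K_1$. The sets

$$K_n'=\{u+n^{-1}(1-\psi(u))e:u\in K_n,\ e\in W\}$$

form another chain. Let $z=u+n^{-1}(1-\psi(u))e\in E(K'_n)$, and suppose that $u-d\in K_n$ for some $d\in D_n$. Write $d=c+n^{-1}\psi(d)e'$ with $c\in C$ and $e'\in W$. Then $\psi(c)>0$, and

$$z-c=(u-d)+n^{-1}\big[(1-\psi(u))e+\psi(d)e'\big]\in K'_n ,$$

since the bracket belongs to $(1-\psi(u-d))W$. This contradicts the efficiency of $z$.

Hence $K_n-u$ is disjoint from $-D_n$. Separation gives $f\in X^*$ with $f\ge0$ on $K_n-u$ and $f>0$ on $D_n$, so $u\in PS(K_n)$. By $(S_E)$ we can choose $z=z_n\to0$, and the corresponding points $u=u_n$ then tend to zero as well.

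Shrinking a cone creates new efficient points, so it is not evident from the definition that density survives. It does, by Theorem 2.

**Corollary.** *Let $C$ satisfy (a). Let $C'$ be a closed convex cone in a Fréchet space $X'$, and let $T:X'\to X$ be an isomorphic embedding with $T(C')\subset C$. Then $C'$ satisfies (a). In particular, every closed convex subcone of $C$ does.*

**Proof.** If $f\in C^\#$, then $f\circ T\in(C')^\#$. Thus $C'$ has a base and $T^{-1}(PS(TK))\subset PS(K)$ for every nonempty weakly compact convex $K\subset X'$. As $T$ maps chains to chains, $(S_{PS})$ passes to $C'$.

By [4, Lemma 1], weakly null sequences in a cone with a bounded base are null. This property gives $(S_{PS})$ at once: points $u_n\in PS(K_n\cap\{p_n\le1/n\})\subset PS(K_n)$ are weakly null and differ from points of $-C$ by a null sequence. The following illustration shows that the conditions of Theorem 2 are strictly weaker than that property.

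**Example.** Let $X$ be the Lorentz sequence space with norm $\|x\|=\sum_kx_k^*/\log(k+1)$, where $(x_k^*)$ is the decreasing rearrangement of $(|x_k|)$. Let $C$ be its natural cone. The unit vectors lie in $C$ and are weakly null. Nevertheless $(S_{PS})$ holds.

Otherwise there is a chain with $\|u\|\ge1$ on $PS(K_n)$ and, by Lemma 1(iii), with $\|u^+\|\le1/n$ on $K_n$. In $X$, every normalized block sequence whose coefficients tend to zero has a subsequence equivalent to the basis of $\ell^1$ [15, Proposition 4.e.3]. Hence a weakly null sequence which tends to zero uniformly is null. After dropping finitely many $K_n$, there is therefore $\delta>0$ such that every point of every $PS(K_n)$ has a coordinate $\le-\delta$.

We claim that for all $J\ge0$, $n\ge1$ and $0<\gamma<\delta$, the set $K_n$ contains a vector with at least $2^j$ coordinates $\le-\gamma2^{-j}$ for each $j=0,\dots,J$. This is clear for $J=0$. For the inductive step take $\gamma<\gamma''<\gamma'<\delta$, and choose $u\in K_n$ and $v\in K_m$ corresponding to $J$ and $\gamma'$. For large $m$, $\sup_i\min\{|u_i|,|v_i|\}$ is as small as we wish. So $z=(u+v)/2$ has at least $2^j$ coordinates $\le-\gamma''2^{-j}$ for $j=1,\dots,J+1$. For small $\eta>0$, any point of

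$$PS(\{a\in K_n:\|(a-z)^+\|\le\eta\})\subset PS(K_n)$$

proves the claim for $J+1$.

The vectors in the claim have norm at least $\frac\gamma2\sum_{k\le2^J}1/(k\log(k+1))$. This contradicts the boundedness of $K_1$.

Finally we use the stability criterion in the negative direction.

**Theorem 4.** *Let $X$ be the space of self-adjoint compact operators on $\ell^2$, with the operator norm, and let $C$ be the cone of positive operators in $X$. Then some weakly compact convex set has an efficient point which is not a limit of positive proper efficient points. Also, some weakly compact convex set has a disconnected efficient set with an isolated point.*

**Proof.** Let $(e_i)$ be the standard basis of $\ell^2$. The functional $a\mapsto\sum2^{-i}\langle ae_i,e_i\rangle$ belongs to $C^\#$. By Theorems 1 and 2, it suffices to disprove $(S_E)$.

Let $\|\cdot\|_2$ be the Hilbert-Schmidt norm. Let $J$ be the linear isometry of the Hilbert-Schmidt operators into $\ell^2$ which sends the matrix unit $e_{ij}$ to $e_{2^i3^j}$. For $\xi\in\ell^2$, write $[\xi]$ for the operator $\langle\cdot,\xi\rangle\xi$. The passage from $u$ to $[Ju]$ is modelled on the purification of a mixed state.

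Let $B_n$ be the set of positive operators $u$ supported on the closed span of $\{e_i:i\ge n\}$ with $\|u\|_2\le1$. Let $P_n$ be the $\|\cdot\|_2$-closed convex hull of

$$\{u+[Ju]:u\in B_n\}.$$

This set is weakly compact in the Hilbert-Schmidt space, hence in $X$. Its elements are positive and supported on the same span. So the sets $-P_n$ form a chain.

Consider a finite convex combination $z=\bar u+v$, where $\bar u=\sum\lambda_iu_i$, $v=\sum\lambda_i[Ju_i]$ and $u_i\in B_n$. The Cauchy-Schwarz inequality gives $[J\bar u]\le v$. Also $v\le z$ and $\mathrm{tr}\,v\le1$. Hence

$$\|\bar u\|_2^2=\|[J\bar u]\|\le\|z\|,\qquad\|v\|_2^2\le\|v\|\,\mathrm{tr}\,v\le\|z\|.$$

Therefore

$$\|z\|_2\le2\|z\|^{1/2}, \tag{8}$$

and by continuity (8) holds on all of $P_n$.

If $z\in P_n$ and $0<\|z\|\le1/4$, then $z\in B_n$ by (8). So $P_n$ contains the strictly larger element $z+[Jz]$. The point $0$ is not maximal in $P_n$ either. Thus every point of $E(-P_n)$ has norm greater than $1/4$, and $(S_E)$ fails.

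Theorem 4 cannot be deduced from the example in [7] by means of the Corollary. Indeed, a normalized weakly null sequence of positive compact operators tends to zero in the strong operator topology. It therefore has a subsequence which is a small perturbation of an orthogonal sequence, and so is equivalent to the basis of $c_0$.

The equivalences above are between properties of the cone; they are not asserted for an individual set $A$. Two questions remain undecided here: whether the additional hypothesis of Theorem 3 can be removed, and whether Theorems 1 and 2 extend beyond Fréchet spaces.

**References**

[1] Arrow, K. J., Barankin, E. W. & Blackwell, D., Admissible points of convex sets, in Contributions to the Theory of Games II, Princeton Univ. Press, Princeton, 1953, 87-91.

[2] Jahn, J., *SIAM J. Control Optim.,* **26** (1988), 999-1005.

[3] Petschke, M., *SIAM J. Control Optim.,* **28** (1990), 395-401.

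[4] Fu Wantao, On the theorem of Arrow-Barankin-Blackwell for weakly compact convex set, *Chin. Ann. of Math.,* **15B**:2 (1994), 173-180.

[5] Fu Wantao, *Proc. Amer. Math. Soc.,* **124** (1996), 1213-1217.

[6] Gong, X. H., *J. Optim. Theory Appl.,* **86** (1995), 609-630.

[7] Daniilidis, A., De Bernardi, C. A. & Miglierina, E., ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509, 2024.

[8] Naccache, P. H., *J. Optim. Theory Appl.,* **25** (1978), 459-467.

[9] Gong, X. H., *J. Optim. Theory Appl.,* **83** (1994), 83-96.

[10] Makarov, E. K. & Rachkovski, N. N., *J. Optim. Theory Appl.,* **110** (2001), 159-172.

[11] Tanino, T., *SIAM J. Control Optim.,* **26** (1988), 521-536.

[12] Lucchetti, R. & Miglierina, E., *Optimization,* **53** (2004), 517-528.

[13] Deville, R., Godefroy, G. & Zizler, V., Smoothness and renormings in Banach spaces, Longman, Harlow, 1993.

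[14] Bishop, E. & Phelps, R. R., *Proc. Sympos. Pure Math.,* **7** (1963), 27-35.

[15] Lindenstrauss, J. & Tzafriri, L., Classical Banach spaces I, Springer, Berlin, 1977.
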